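\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Overrelaxed Sinkhorn--Knopp with Three or More Marginals:\\
the Best Worst-Case Local Rate for Small Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
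\maketitle

\begin{abstract}
With two marginals, overrelaxation improves the local rate of the Sinkhorn--Knopp algorithm from $1-\Theta(\eta)$ to $1-\Theta(\sqrt\eta)$, where $\eta$ is the spectral gap at the solution. We determine what replaces this law for a fixed number $m\ge3$ of marginals. We consider all sequences of relaxed Bregman projections in which each step has a parameter in $[0,2]$ or does not increase the Kullback--Leibler error. The order and the parameters may be chosen with full knowledge of the solution. The best worst-case local contraction of the error, per projection, is then $1-4\eta/(m-2)+O(\eta^{3/2})$. The square-root acceleration is thus specific to two marginals. We first attain this rate, given a lower bound $\eta$ on the gap, with a randomized algorithm that converges globally with probability one. It draws each marginal among those not just used. We next prove the matching lower bound for any prescribed number of steps, on problems that depend on this number and have some infinite costs. With finite costs, we show that of order $1/\eta$ projections can still be necessary to halve the error.
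\end{abstract}

\section{Introduction}
Wasserstein barycenters, generalized Euler flows and several other models lead to transport problems with more than two marginals. After entropic regularization, they can be solved by rescaling a tensor so as to fit one marginal at a time \cite{benamou}. This is the multi-marginal Sinkhorn--Knopp (SK) algorithm. It converges linearly for bounded costs \cite{carlier}, but its local speed is governed by a spectral gap $\eta$ which is often very small.

For two marginals, Thibault, Chizat, Dossal and Papadakis \cite{thibault} obtain a speed of order $\sqrt\eta$ by overrelaxing each projection, and they secure global convergence with a Lyapunov function. They conclude by pointing to multi-marginal problems, for which a systematic construction was missing. In this article we ask how much overrelaxation can achieve there. The question involves the order of the projections as well as their parameters, since with three marginals there is a choice of marginal at every step.

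\subsection{Overrelaxation and the order of the projections}
The two-marginal result rests on Young's theory of successive overrelaxation (SOR) \cite{young}. It has been complemented in \cite{lehmann} and carried over to operator scaling, see \cite{eisenmann}. For two subspaces, the optimal stationary parameters are given in \cite{falt}. All these works use a structure with two blocks. Momentum methods such as \cite{chen} follow another route, as they combine several iterates.

With more blocks, the order is known to matter \cite{varga,sunye}. For indices drawn independently and uniformly, the argument of Strohmer and Vershynin \cite{strohmer} contracts the mean squared error by $1-\omega(2-\omega)\eta/m$ per projection, in the notation used below. Shuffled orders are analyzed in \cite{oswald}. These estimates vanish as the relaxation parameter $\omega$ tends to $2$, although an asymptotic analysis reveals a benefit of overrelaxation under independent sampling \cite{entezari}. Each of these results concerns a particular rule for the order.

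The closest lower bound that we know comes from distributed averaging. Narayanan \cite{narayanan} shows that convex pairwise updates move mass slowly across a sparse cut. We use this mechanism in Section~\ref{sec:finite}. By itself it only bounds the time needed to reduce the error by a fixed factor.

\subsection{Overview and contributions}
We identify the best worst-case local rate, to first order in $\eta$, over all orders and all \emph{admissible} parameters: those that lie in $[0,2]$ or do not increase the Lyapunov function of \cite{thibault}. For fixed $m\ge3$, the number of projections needed in the worst case to reduce a small error by a factor $\delta$ is
\begin{equation}\label{eq:count}
(1+o(1))\,\frac{m-2}{4\eta}\,\log\frac1\delta\qquad(\eta,\delta\to0).
\end{equation}
The worst case is taken over problems of all sizes with gap at least $\eta$, infinite costs being allowed.

Section~\ref{sec:setting} presents the setting. In Section~\ref{sec:algo} we give an algorithm that attains \eqref{eq:count} and converges globally (Theorem~\ref{thm:upper}). Its parameter has Young's form $2/(1+\sqrt\eta)$ and its order is a non-backtracking random walk. In Section~\ref{sec:lower} we show that no admissible sequence does better in the worst case, even if it is chosen with knowledge of the solution (Theorem~\ref{thm:lower}). We also give a weaker bound for finite costs (Theorem~\ref{thm:finite}).

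\begin{remark}
The starting point is the observation in \cite{thibault} that a projection with parameter $2$ is an involution. Reduced words in $m$ involutions are the vertices of the $m$-regular tree, which is a line only for $m=2$. The lower bound uses classical objects attached to this tree: Haagerup's positive definite function $r^{|w|}$ of the word length \cite{haagerup} and the spherical polynomials \cite{figa}. We realize them on signed graphs and their two-sheeted covers \cite{bilu}. The outlying eigenvalue created by biased random signs is familiar from the censored block model \cite{saade}. On the algorithmic side, non-backtracking walks are known to mix faster on regular expanders \cite{alon}, and the inverse norm of Section~\ref{sec:local} appears in the analysis of accelerated Kaczmarz methods \cite{leesidford}.
\end{remark}

\section{Multi-marginal Sinkhorn algorithm}\label{sec:setting}

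\subsection{Regularized optimal transport}
Let $\mu_1,\dots,\mu_m$ be positive probability vectors on finite sets $X_1,\dots,X_m$. Let $c:X_1\times\dots\times X_m\to\IR\cup\{+\infty\}$ be a cost and let $\varepsilon>0$. We set $\Omega=\{c<+\infty\}$ and $\gamma^0=e^{-c/\varepsilon}$. For $\gamma\in\IR_+^\Omega$, the $k$-th marginal is denoted by $A_k\gamma$. The regularized optimal plan is
\[
\gamma^*=\argmin\{\KL(\gamma,\gamma^0)\mid A_k\gamma=\mu_k,\ k=1,\dots,m\},\qquad
\KL(\gamma,\zeta)=\sum_{i\in\Omega}\Big(\gamma_i\log\frac{\gamma_i}{\zeta_i}-\gamma_i+\zeta_i\Big).
\]
We assume that some plan with the prescribed marginals is positive on $\Omega$. This is automatic when $c$ is finite.

Let $V_k\subset\IR^\Omega$ be the space of functions of the $k$-th coordinate and let $V=V_1+\dots+V_m$. The plan $\gamma^*$ is positive on $\Omega$, and it is characterized among feasible plans by $\log(\gamma^0/\gamma^*)\in V$ \cite{csiszar}. In particular, any probability tensor $\gamma^*$ with positive marginals and any $x\in V$ define a problem with solution $\gamma^*$ and standard initialization $\gamma^0=\gamma^*e^x$.

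\subsection{Overrelaxed projections and Lyapunov function}
For $\omega\in\IR$, the relaxed projection on the $k$-th constraint is
\[
P_k^\omega(\gamma)_i=\gamma_i\left(\frac{(\mu_k)_{i_k}}{(A_k\gamma)_{i_k}}\right)^{\omega}.
\]
The SK algorithm takes $\omega=1$ and cycles over $k$. Following \cite{thibault}, we measure the error by $F(\gamma)=\KL(\gamma^*,\gamma)$. A sequence $\gamma^{\ell}=P_{k_\ell}^{\omega_\ell}(\gamma^{\ell-1})$ is \emph{admissible} if, for every $\ell\ge1$,
\[
\omega_\ell\in[0,2]\qquad\text{or}\qquad F(\gamma^\ell)\le F(\gamma^{\ell-1}).
\]
Nothing is assumed on the way in which $k_\ell$ and $\omega_\ell$ are selected.

We equip $\IR^\Omega$ with $\scal xy=\sum_i\gamma_i^*x_iy_i$ and write $\mean x=\scal x\one$. Let $Q_k$ be the orthogonal projection onto $V_k$, that is, the conditional expectation given the $k$-th coordinate. All iterates have the form $\gamma=\gamma^*e^x$ with $x\in V$. In this variable, $P_k^\omega$ reads
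\begin{equation}\label{eq:step}
x^+=x-\omega u,\qquad u=\log Q_ke^x=\log(A_k\gamma/\mu_k).
\end{equation}
Put $\psi(z)=e^z-1-z$, so that $F(\gamma)=\mean{\psi(x)}$. Taylor's formula gives
\begin{equation}\label{eq:psi}
\tfrac12z^2e^{-|z|}\le\psi(z)\le\tfrac12z^2e^{|z|}.
\end{equation}
The first part of the next lemma is Lemma~1 of \cite{thibault}, written for $m$ marginals.

\begin{lemma}\label{lem:step}
The decrease of $F$ in the step \eqref{eq:step} is
\begin{equation}\label{eq:decrease}
D(\omega):=F(\gamma)-F(P_k^\omega(\gamma))=\sum_{i\in X_k}(\mu_k)_i\big(\psi(u_i)-\psi((1-\omega)u_i)\big).
\end{equation}
Moreover, if $\norm x_\infty\le1$ and the step is admissible, then
\[
x^+=(I-\omega'Q_k)x+O(\norm x^2),
\]
where $\omega'$ is the point of $[0,2]$ nearest to $\omega$. The implied constant depends only on $\gamma^*$.
\end{lemma}

\begin{proof}
Since $u\in V_k$, we have $\mean{e^{x-\omega u}}=\mean{e^{-\omega u}Q_ke^x}=\mean{e^{(1-\omega)u}}$ for every $\omega$. This gives \eqref{eq:decrease}.

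Next, $\norm u_\infty\le\norm x_\infty$ and $u=Q_kx+O(\norm x^2)$. This settles the cases $\omega\in[0,2]$ and $u=0$. In the remaining case $D(\omega)\ge0$. By convexity, $\psi(tz)\ge t\psi(z)$ for $t\ge1$, which excludes $\omega<0$. For $\omega>2$, the same inequality and \eqref{eq:psi} yield
\[
(\omega-1)\mean{\psi(-u)}\le\mean{\psi(u)}\le e^{2\norm x_\infty}\mean{\psi(-u)}.
\]
Hence $\omega-2=O(\norm x)$, and replacing $\omega$ by $2$ changes $x^+$ by $O(\norm x^2)$.
\end{proof}

\subsection{Spectral gap}
The operator $H=Q_1+\dots+Q_m$ is symmetric, satisfies $0\le H\le mI$, and has range $V$. We define
\[
\gap(\gamma^*)=\text{smallest nonzero eigenvalue of }H.
\]
It is also the smallest nonzero eigenvalue of the Hessian of the dual problem, once its diagonal blocks are normalized to the identity. For two marginals and finite costs, a gap $\eta\le1$ corresponds to the local rate $(1-\eta)^2$ of an SK sweep. The quantity called $\eta$ in \cite{thibault} is therefore our $\eta(2-\eta)$.

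\section{Non-backtracking overrelaxed algorithm}\label{sec:algo}

\subsection{Proposed algorithm}
Algorithm~\ref{algo} never uses the same marginal twice in a row, and otherwise chooses at random. It applies a target parameter $\theta$ whenever this decreases $F$ sufficiently. By \eqref{eq:decrease}, the test only involves the marginal that the projection needs anyway.

\begin{algorithm}[ht]
\caption{Non-backtracking overrelaxed SK algorithm}\label{algo}
\begin{algorithmic}
\REQUIRE $\mu_1,\dots,\mu_m$, $c$, $\varepsilon$, and $\eta\in(0,1]$
\STATE Set $\gamma^0=e^{-c/\varepsilon}$, $\theta=2/(1+\sqrt\eta)$ and $k_0=m$
\FOR{$\ell=1,2,\dots$}
\STATE Draw $k_\ell$ uniformly in $\{1,\dots,m\}\setminus\{k_{\ell-1}\}$
\STATE Compute $u=\log(A_{k_\ell}\gamma^{\ell-1}/\mu_{k_\ell})$, then $D(\theta)$ and $D(1)$ from \eqref{eq:decrease}
\STATE Set $\omega_\ell=\theta$ if $D(\theta)\ge\frac12\theta(2-\theta)D(1)$, and $\omega_\ell=1$ otherwise
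\STATE $\gamma^\ell=P_{k_\ell}^{\omega_\ell}(\gamma^{\ell-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $m\ge2$ and $\eta\in(0,1]$. The iterates of Algorithm~\ref{algo} converge to $\gamma^*$ almost surely, and $F(\gamma^\ell)$ is non-increasing. Assume in addition that $\gap(\gamma^*)\ge\eta$, and set
\[
\rho_m(\eta)=1-\frac{4\eta}{m-2+7m\sqrt\eta}.
\]
Then $\limsup_{\ell\to\infty}F(\gamma^\ell)^{1/\ell}\le\rho_m(\eta)$ almost surely. Moreover, for every $\ell$,
\begin{equation}\label{eq:upperlocal}
\limsup_{\gamma^0\to\gamma^*}\ \frac{\IE F(\gamma^\ell)}{F(\gamma^0)}\le4\rho_m(\eta)^\ell,
\end{equation}
where $\gamma^0=\gamma^*e^x$ with $x\in V\setminus\{0\}$.
\end{theorem}

The speed $1-\rho_m(\eta)$ is of order $\sqrt\eta$ for $m=2$, and is equivalent to $4\eta/(m-2)$ for $m\ge3$. We prove the theorem after studying the linearized iteration.

\subsection{Local convergence rate}\label{sec:local}
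When $\omega$ is close to $2$, a single step barely reduces $\norm x$. We therefore use a second Lyapunov function, which also depends on the last index. For $\omega\in(0,2)$, define
\[
\beta=\omega-1,\qquad a=\frac{\omega}{m-\omega},\qquad
K=a^2\,\frac{(m-1)^2-\beta^2}{1-\beta^2},\qquad \Lambda=(\eta^{-1/2}+a)^2+K.
\]
For $z\in V$, let $\norm z_{-1}^2=\scal z{H^{-1}z}$, the inverse being taken on $V$. We set
\[
G(x,k)=\norm{x+aQ_kx}_{-1}^2-a^2\norm{Q_kx}^2+K\norm x^2 .
\]

\begin{lemma}\label{lem:G}
Assume that $\gap(\gamma^*)\ge\eta$. For $x\in V$ and every $k$, we have $\norm x^2/m\le G(x,k)\le\Lambda\norm x^2$. If $j$ is uniform among the indices other than $k$ and $x^+=(I-\omega Q_j)x$, then
\begin{equation}\label{eq:drift}
\IE\,G(x^+,j)\le G(x,k)-2a\norm x^2\le(1-2a/\Lambda)\,G(x,k).
\end{equation}
\end{lemma}

\begin{proof}
For $f_i\in V_i$ and $y\in V$, the Cauchy--Schwarz inequality gives
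$\scal{\sum_if_i}{y}=\sum_i\scal{f_i}{Q_iy}\le(\sum_i\norm{f_i}^2)^{1/2}\scal y{Hy}^{1/2}$.
Taking $y=H^{-1}\sum_if_i$, we obtain
\begin{equation}\label{eq:dual}
\Big\lVert\sum_if_i\Big\rVert_{-1}^2\le\sum_i\norm{f_i}^2 .
\end{equation}
Let $z=x+aQ_kx$. By \eqref{eq:dual}, $\norm z_{-1}\le(\eta^{-1/2}+a)\norm x$. On the other hand $K\ge a^2$, so that $G(x,k)\ge\norm z_{-1}^2\ge\norm z^2/m\ge\norm x^2/m$. This proves the two bounds on $G$.

Let $z^+=x^++aQ_jx^+$. We have $Q_jx^+=-\beta Q_jx$ and $\omega+a\beta=(m-1)a$. Therefore
\[
z^+-z=-a\big((m-1)Q_jx+Q_kx\big),\qquad \IE(z^+-z)=-aHx .
\]
We expand the square, apply \eqref{eq:dual} to $z^+-z$ (here $j\ne k$), and use $\scal zx=\norm x^2+a\norm{Q_kx}^2$:
\[
\IE\norm{z^+}_{-1}^2\le\norm z_{-1}^2-2a\norm x^2-a^2\norm{Q_kx}^2+a^2(m-1)^2\,\IE\norm{Q_jx}^2 .
\]
Finally, $\norm{Q_jx^+}^2=\beta^2\norm{Q_jx}^2$ and $\norm{x^+}^2=\norm x^2-(1-\beta^2)\norm{Q_jx}^2$. In the resulting bound on $\IE\,G(x^+,j)$, the coefficient of $\IE\norm{Q_jx}^2$ is $a^2(m-1)^2-a^2\beta^2-K(1-\beta^2)=0$. This is \eqref{eq:drift}.
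\end{proof}

\begin{proposition}\label{prop:linear}
Assume that $\gap(\gamma^*)\ge\eta$ with $\eta\in(0,1]$. Let $x^0\in V$ and $x^\ell=(I-\omega Q_{k_\ell})x^{\ell-1}$, with the random indices of Algorithm~\ref{algo}. Then
\[
\IE\norm{x^\ell}^2\le4(1-2a/\Lambda)^\ell\norm{x^0}^2 .
\]
For $\omega=2/(1+\sqrt\eta)$, one has $1-2a/\Lambda\le\rho_m(\eta)$.
\end{proposition}

\begin{proof}
Let $\kappa=2a/\Lambda$ and $L=\lceil1/\kappa\rceil$. Since $\Lambda\ge(1+a)^2\ge4a$, we have $\kappa\le1/2$, and thus $(1-\kappa)^{-(L-1)}\le4$. As $\norm{x^\ell}$ is non-increasing, this proves the bound for $\ell<L-1$. For $\ell\ge L-1$, we sum \eqref{eq:drift} over $L$ steps:
\[
2aL\,\IE\norm{x^\ell}^2\le2a\sum_{i=\ell-L+1}^{\ell}\IE\norm{x^i}^2
\le\IE\,G(x^{\ell-L+1},k_{\ell-L+1})\le\Lambda(1-\kappa)^{\ell-L+1}\norm{x^0}^2 .
\]
The bound follows from $2aL\ge\Lambda$.

Now let $s=\sqrt\eta$, $\omega=2/(1+s)$ and $b=m-2+ms$. Then $a=2/b$ and $1-\beta^2=4s/(1+s)^2$, whence
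\[
\frac{4\eta}{\kappa}=b+4s+\frac{8s^2}{b}+\frac{m(m-2)s(1+s)^2}{b}.
\]
Since $b\ge2s$, $b\ge(m-2)(1+s)$ and $s\le1$, this is at most $m-2+3ms+8s\le m-2+7ms$.
\end{proof}

\subsection{Global convergence}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\gamma^\ell=\gamma^*e^{x^\ell}$ and let $u^\ell$ be the vector $u$ computed at step $\ell$. This step decreases $F$ by at least $\frac12\theta(2-\theta)\mean{\psi(u^\ell)}$. Hence $u^\ell\to0$ and $x^\ell-x^{\ell-1}\to0$. The sequence $(x^\ell)$ is bounded because $\psi$ is coercive.

Almost surely, the indices $1,2,\dots,m$ occur consecutively infinitely often. Let $\bar x\in V$ be a cluster point of the iterates taken at the beginning of these occurrences. As the increments tend to zero, $\log Q_ke^{\bar x}=0$ for every $k$. Thus $e^{\bar x}-\one$ is orthogonal to $V$. In particular $\scal{e^{\bar x}-\one}{\bar x}=0$, which forces $\bar x=0$. By monotonicity $F(\gamma^\ell)\to0$, so $\gamma^\ell\to\gamma^*$.

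By \eqref{eq:psi}, $D(\theta)\ge\big(1-(\theta-1)^2e^{2\norm u_\infty}\big)D(1)$. Since $1-(\theta-1)^2=\theta(2-\theta)$, the algorithm selects $\omega_\ell=\theta$ in a neighborhood of $\gamma^*$. Now \eqref{eq:upperlocal} follows from Lemma~\ref{lem:step}, Proposition~\ref{prop:linear} and the expansion $F(\gamma^*e^x)=\frac12\norm x^2+O(\norm x^3)$.

Finally, fix $\rho>\rho_m(\eta)$. The functions $G(\cdot,k)$ are positive definite quadratic forms on $V$. By Lemmas~\ref{lem:step} and~\ref{lem:G}, the nonlinear step therefore satisfies $\IE\,G(x^+,j)\le\rho\,G(x,k)$ on a small enough sublevel set of $F$. The iterates enter this set at an almost surely finite time $\tau$ and never leave it. Conditionally on the past at time $\tau$, the process $\rho^{-\ell}G(x^{\tau+\ell},k_{\tau+\ell})$ is a nonnegative supermartingale, so it is almost surely bounded. Hence $\limsup_\ell F(\gamma^\ell)^{1/\ell}\le\rho$. We conclude by letting $\rho$ decrease to $\rho_m(\eta)$ along a sequence.
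\end{proof}

\section{Optimality of the rate}\label{sec:lower}
From now on $m\ge3$. Let $\lambda=\frac12(m-2\sqrt{m-1})>0$. For $0\le\eta<\lambda$, let $r_m(\eta)$ be the larger root of
\begin{equation}\label{eq:root}
(m-1)r+\frac1r=m-2\eta .
\end{equation}
The function $r_m$ is decreasing, and it satisfies
\[
(m-1)\,r_m(\eta)^2>1,\qquad r_m(\eta)^2=1-\frac{4\eta}{m-2}+O(\eta^2).
\]

\begin{theorem}\label{thm:lower}
For every $m\ge3$ there is $\eta_m>0$ with the following property. Let $0<\eta\le\eta_m$, $T\ge1$ and $\delta>0$. There exist a plan $\gamma^*$ with $m$ marginals and $\gap(\gamma^*)\ge\eta$, possibly with zero entries, and a unit vector $h\in V$ such that, for all small enough $t>0$, every admissible sequence started at $\gamma^0=\gamma^*e^{th}$ satisfies
\[
F(\gamma^\ell)\ge\big(r_m(\eta)^{2\ell}-\delta\big)F(\gamma^0),\qquad0\le\ell\le T.
\]
\end{theorem}

We first reduce the theorem to a statement on reflections. We then construct these reflections from a graph with random signs.

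\subsection{Reduction to reflections}
Let $R_k=I-2Q_k$. This is the linearization of the involution $P_k^2$.

\begin{lemma}\label{lem:words}
Let $h\in V$ be a unit vector and let $b_0,\dots,b_T\in\IR$. Assume that $\scal h{R_{k_1}\cdots R_{k_j}h}\ge b_\ell$ for all $0\le j\le\ell\le T$ and all indices $k_1,\dots,k_j$. Then, as $t\to0$, every admissible sequence started at $\gamma^*e^{th}$ satisfies
\[
F(\gamma^\ell)\ge\big(\max(b_\ell,0)^2-o(1)\big)F(\gamma^0),\qquad0\le\ell\le T,
\]
where the term $o(1)$ does not depend on the sequence.
\end{lemma}

\begin{proof}
For $\omega'\in[0,2]$, the operator $I-\omega'Q_k=(1-\frac{\omega'}2)I+\frac{\omega'}2R_k$ is a convex combination of $I$ and $R_k$. By Lemma~\ref{lem:step} and induction, $x^\ell=tW_\ell h+O(t^2)$, where $W_\ell$ is a convex combination of products of at most $\ell$ reflections. The implied constant depends only on $\gamma^*$ and $T$. Thus $F(\gamma^\ell)/F(\gamma^0)=\norm{W_\ell h}^2+O(t)$, and $\norm{W_\ell h}\ge\scal h{W_\ell h}\ge b_\ell$.
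\end{proof}

\subsection{Graphs with random signs}
We need bipartite $m$-regular graphs $B$ of arbitrarily large girth such that
\begin{equation}\label{eq:poincare}
\sum_{vw\in E}(y_v-y_w)^2\ge\lambda\sum_{v}(y_v-\bar y)^2\qquad\text{for all }y,
\end{equation}
where $E$ is the edge set and $\bar y$ is the mean of $y$. They are provided by two known facts on uniformly random $m$-regular graphs with a growing even number of vertices. With probability tending to one, all adjacency eigenvalues but the largest have modulus at most $2\sqrt{m-1}+\lambda$ \cite{friedman,bordenave}. The probability that the girth exceeds a given number has a positive limit \cite{bollobas}. The bipartite double cover of a graph with both properties has no smaller girth and satisfies \eqref{eq:poincare}.

Let $n$ be the number of vertices of $B$. By K\H{o}nig's theorem, $E$ is the disjoint union of $m$ perfect matchings. We denote by $v^k$ the neighbor of $v$ in the $k$-th one. In this subsection, $\IR^n$ carries the inner product $\frac1n\sum_vy_vy'_v$. For signs $\sigma\in\{\pm1\}^E$, define
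\[
(T_k^\sigma y)_v=\sigma_{vv^k}\,y_{v^k},\qquad H^\sigma=\frac12\sum_{k=1}^m(I-T_k^\sigma).
\]
Each $T^\sigma_k$ is a symmetric involution, and
\begin{equation}\label{eq:signed}
\scal y{H^\sigma y}=\frac1{2n}\sum_{vw\in E}(y_v-\sigma_{vw}y_w)^2 .
\end{equation}

We draw the signs independently with mean $r\in(0,1)$. The entry at $v$ of $T^\sigma_{k_1}\cdots T^\sigma_{k_j}\one$ is the product of the signs along a walk of length $j$ from $v$. Its expectation is $r^i$, where $i\le j$ is the number of edges traversed an odd number of times. Consequently
\begin{equation}\label{eq:haagerup}
\IE\,\scal\one{T^\sigma_{k_1}\cdots T^\sigma_{k_j}\one}\ge r^j\qquad\text{for all }k_1,\dots,k_j .
\end{equation}
The next lemma shows that these signs open the gap predicted by \eqref{eq:root}.

\begin{lemma}\label{lem:gap}
There is $\eta_m\in(0,\lambda/2)$ such that, if $0<\eta\le\eta_m$ and $r_m(2\eta)<r<r_m(\eta)$, then $\IP(H^\sigma\ge\eta I)\to1$ as the girth of $B$ tends to infinity.
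\end{lemma}

\begin{proof}
Let $p=(1-r)/2$ be the probability of a negative sign. It tends to $0$ with $\eta$, uniformly in the allowed values of $r$. We may thus choose $\eta_m<\lambda/2$ so that
\begin{equation}\label{eq:small}
2\eta+12mp+6m\eta/\lambda\le\lambda/2 .
\end{equation}
The number of negative edges has mean $pmn/2$. By Chebyshev's inequality, it exceeds $pmn$ with probability at most $2/(pmn)$, which tends to $0$. It remains to bound the probability of the event $\mathcal B$ that there are at most $pmn$ negative edges and that $H^\sigma$ has an eigenvalue $z\in[0,\eta)$.

\emph{A low eigenvector is close to a constant.} On $\mathcal B$, let $y$ be a unit eigenvector for $z$, and let $g=|y|$, so that $\bar g\le1$. Since $|g_v-g_w|\le|y_v-\sigma_{vw}y_w|$, relations \eqref{eq:poincare} and \eqref{eq:signed} give $\sum_v(g_v-\bar g)^2\le2n\eta/\lambda$. On a negative edge we use
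\[
(y_v-y_w)^2\le(g_v+g_w)^2\le3\big(4\bar g^2+(g_v-\bar g)^2+(g_w-\bar g)^2\big),
\]
and on the positive edges we use \eqref{eq:signed}. This yields
\[
\sum_{vw\in E}(y_v-y_w)^2\le n\,(2\eta+12mp+6m\eta/\lambda).
\]
By \eqref{eq:poincare} and \eqref{eq:small}, $\sum_v(y_v-\bar y)^2\le n/2$. Hence $\scal y\one^2\ge1/2$.

\emph{A polynomial in $H^\sigma$ almost annihilates the constants.} Define polynomials by
\[
\phi_0=1,\qquad\phi_1(z)=1-2z/m,\qquad(m-1)\phi_{j+1}(z)=(m-2z)\phi_j(z)-\phi_{j-1}(z).
\]
Since $mI-2H^\sigma=\sum_kT_k^\sigma$ and $(T_k^\sigma)^2=I$, induction shows that $\phi_j(H^\sigma)$ is the average of the products $T^\sigma_{k_1}\cdots T^\sigma_{k_j}$ in which consecutive indices differ. Let $\Phi_j=\phi_{j+1}-r\phi_j$. The entry at $v$ of $\Phi_j(H^\sigma)\one$ is the average of
\[
\sigma_{e_1}\cdots\sigma_{e_j}(\sigma_{e_{j+1}}-r)
\]
over the $m(m-1)^j$ non-backtracking paths $e_1,\dots,e_{j+1}$ from $v$. If the girth exceeds $2j+2$, the last edge of each path belongs to no other path. These variables are then orthogonal, with second moment $1-r^2$. Therefore
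\begin{equation}\label{eq:variance}
\IE\norm{\Phi_j(H^\sigma)\one}^2\le(m-1)^{-j}.
\end{equation}

\emph{This polynomial is large below $\eta$.} For $z\in[0,\eta]$, the characteristic roots of the recurrence are $r_+=r_m(z)\in[r_m(\eta),1]$ and $r_-=1/((m-1)r_+)$. Thus
\[
\phi_{j+1}(z)-r_+\phi_j(z)=r_-^{\,j}\big(\phi_1(z)-r_+\big)=r_-^{\,j}\,\frac{1/r_+-r_+}{m}\ge0 .
\]
It follows that $\phi_j(z)\ge r_+^j$, and then that $\Phi_j(z)\ge(r_m(\eta)-r)\,r_m(\eta)^j$.

On $\mathcal B$ we have $\norm{\Phi_j(H^\sigma)\one}^2\ge\Phi_j(z)^2\scal y\one^2\ge\frac12\Phi_j(z)^2$. Markov's inequality and \eqref{eq:variance} give
\[
\IP(\mathcal B)\le\frac{2}{(r_m(\eta)-r)^2}\,\big((m-1)\,r_m(\eta)^2\big)^{-j}.
\]
We let $j$ tend to infinity with the girth. Since $(m-1)r_m(\eta)^2>1$, the right-hand side tends to $0$.
\end{proof}

\subsection{Construction of the transport problem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
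Take $r$ as in Lemma~\ref{lem:gap}. Let $\Sigma=\{\sigma\mid H^\sigma\ge\eta I\}$ and $\xi=1-\IP(\Sigma)$, the girth being large enough for $\xi<r^T$. Let $\Omega$ be the set of triples $(v,s,\sigma)$, where $v$ is a vertex, $s=\pm1$ and $\sigma\in\Sigma$. Define
\[
\gamma^*(v,s,\sigma)=\frac{\IP(\sigma\mid\Sigma)}{2n},\qquad
\tau_k(v,s,\sigma)=(v^k,\,s\,\sigma_{vv^k},\,\sigma).
\]
Each $\tau_k$ is an involution without fixed point that preserves $\gamma^*$. Let $X_k$ be the set of its orbits. A point of $\Omega$ is determined by its orbits under $\tau_1$ and $\tau_2$, because $v^1\ne v^2$. We can therefore regard $\Omega$ as a subset of $X_1\times\dots\times X_m$, and $\gamma^*$ as a plan supported on it. For this plan,
\[
Q_kx=\tfrac12(x+x\circ\tau_k),\qquad R_kx=-x\circ\tau_k .
\]

Let $\chi_v=\pm1$ indicate the side of $v$ in the bipartite graph $B$. Every $x\in\IR^\Omega$ has a unique orthogonal decomposition
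\[
x(v,s,\sigma)=\chi_v\,y_v^{\sigma}+\chi_v\,s\,\tilde y^{\sigma}_v .
\]
The reflection $R_k$ acts on $\tilde y^\sigma$ as $T_k^\sigma$. It acts on $y^\sigma$ as the same operator with all signs positive. Hence $H\ge\eta I$ on the components $\tilde y^\sigma$, by the definition of $\Sigma$. On the components $y^\sigma$, the nonzero eigenvalues of $H$ are at least $\lambda/2>\eta$, by \eqref{eq:poincare} and \eqref{eq:signed}. This proves $\gap(\gamma^*)\ge\eta$.

Take $h(v,s,\sigma)=\chi_vs$. This unit vector lies in a subspace on which $H$ is invertible, so $h\in V$. The random variable in \eqref{eq:haagerup} is at most $1$. For $j\le\ell\le T$ we therefore have
\[
\scal h{R_{k_1}\cdots R_{k_j}h}
=\IE\big[\scal\one{T^\sigma_{k_1}\cdots T^\sigma_{k_j}\one}\bigm|\Sigma\big]
\ge\frac{r^j-\xi}{1-\xi}\ge r^\ell-\xi .
\]
Choose $r$ close to $r_m(\eta)$, and then the girth large, so that $(r^\ell-\xi)^2\ge r_m(\eta)^{2\ell}-\delta/2$ for all $\ell\le T$. Lemma~\ref{lem:words} concludes the proof.
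\end{proof}

We can now give a precise meaning to \eqref{eq:count}. Define the worst-case local error after $\ell$ projections by
\[
\mathcal E_\ell(m,\eta)=\sup_{\gap(\gamma^*)\ge\eta}\ \limsup_{\substack{x\to0\\x\in V\setminus\{0\}}}\ \inf\ \frac{F(\gamma^\ell)}{F(\gamma^0)}.
\]
The supremum runs over all plans with $m$ marginals on finite sets. The infimum runs over all admissible sequences started at $\gamma^0=\gamma^*e^x$.

\begin{corollary}\label{cor:minimax}
For $m\ge3$, $0<\eta\le\min(\eta_m,1)$ and every $\ell$,
\[
r_m(\eta)^{2\ell}\le\mathcal E_\ell(m,\eta)\le4\rho_m(\eta)^\ell .
\]
For fixed $m$, both $r_m(\eta)^2$ and $\rho_m(\eta)$ equal $1-\frac{4\eta}{m-2}+O(\eta^{3/2})$. The least $\ell$ such that $\mathcal E_\ell(m,\eta)\le\delta$ is therefore given by \eqref{eq:count}.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Every run of Algorithm~\ref{algo} is admissible, so the upper bound follows from \eqref{eq:upperlocal}.
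\end{proof}

\subsection{Finite costs}\label{sec:finite}
The previous plans vanish outside $\Omega$. For positive plans we prove a bound with the same initial slope, but only over a time of order $1/\eta$.

\begin{theorem}\label{thm:finite}
Let $m\ge3$, $d\ge1$ and $\delta>0$. Set $N=2m\frac{(m-1)^{d+1}-1}{m-2}$ and $\eta=2(m-2)/N$. There is a problem with $m$ marginals, a finite cost, $\gap(\gamma^*)\ge\eta$ and $\gamma^0\neq\gamma^*$, on which every admissible sequence satisfies
\[
F(\gamma^\ell)\ge\left(\Big(1-\frac{2\eta\ell}{m-2}\Big)^2-\delta\right)F(\gamma^0),\qquad0\le\ell\le\frac{m-2}{2\eta}.
\]
\end{theorem}

\begin{proof}
\emph{A forest.} Let $q=m-1$. Join the roots of two complete $q$-ary trees of depth $d$ by a central edge. Take $m$ copies of this tree, with $N$ vertices in total. Color their edges properly with $m$ colors, the central edge of the $k$-th copy having color $k$. In Euclidean $\IR^N$, let $\hat R_k$ exchange the two entries at the ends of every edge of color $k$, and let $\hat Q_k=(I-\hat R_k)/2$.

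Let $\hat h$ equal $1$ on one half of each tree and $-1$ on the other. A reflection moves only two entries across a central edge. Hence
\begin{equation}\label{eq:cut}
\frac1N\,\hat h\cdot\hat R_{k_1}\cdots\hat R_{k_j}\hat h\ge1-\frac{4j}N=1-\frac{2\eta j}{m-2}.
\end{equation}

The operator $\hat H=\sum_k\hat Q_k$ has quadratic form $\frac12\sum_e(\nabla_ey)^2$, where $\nabla_ey$ is the difference of $y$ along $e$. In one tree, let $y_c$ be the average of $y$ over the ends of the central edge $e_0$. If $e_1,e_2,\dots$ is the path from the nearer root to a vertex $v$, then the Cauchy--Schwarz inequality gives
\[
(y_v-y_c)^2\le\Big(\frac12+\sum_{j\ge1}q^{-j}\Big)\Big(\frac12(\nabla_{e_0}y)^2+\sum_{j\geq1}q^j(\nabla_{e_j}y)^2\Big).
\]
The first factor equals $m/(2(m-2))$. The tree has $N/m$ vertices, and at most $q^{-j}N/(2m)$ of them lie below an edge of depth $j$. Summing over $v$, we get
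\[
\sum_v(y_v-y_c)^2\le\frac N{4(m-2)}\sum_e(\nabla_ey)^2=\frac1{2\eta}\sum_e(\nabla_ey)^2.
\]
The nonzero eigenvalues of $\hat H$ are thus at least $\eta$.

\emph{A Gaussian plan.} Let $Z$ be a standard Gaussian vector in $\IR^N$. Orient the edges, and let $U_k$ collect the variables $(Z_v-Z_w)/\sqrt2$ over the edges $vw$ of color $k$. Then $\IE[y\cdot Z\mid U_k]=\hat Q_ky\cdot Z$. The covariance matrix $C$ of $U=(U_1,\dots,U_m)$ has identity diagonal blocks and the same nonzero eigenvalues as $\hat H$. It is invertible because the graph has no cycle. Thus $C\ge\eta I$.

In law, we may write $U=\sqrt{1-\eta}\,Y+\sqrt\eta\,Y'$, where $Y$ is Gaussian with covariance $(C-\eta I)/(1-\eta)$ and $Y'$ is an independent standard Gaussian vector. Given $Y$, the $U_k$ are independent. If $f_k$ is a centered square-integrable function of $U_k$, its Hermite expansion gives Gebelein's inequality $\norm{\IE[f_k\mid Y]}^2\le(1-\eta)\norm{f_k}^2$. Therefore
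\begin{equation}\label{eq:riesz}
\Big\lVert\sum_kf_k\Big\rVert^2\ge\IE\Var\Big(\sum_kf_k\Bigm|Y\Big)=\sum_k\IE\Var(f_k\mid Y)\ge\eta\sum_k\norm{f_k}^2 .
\end{equation}

\emph{Discretization.} Partition the range of each $U_k$ into finitely many boxes with nonempty interior, and let $\gamma^*$ be the joint law of the $m$ labels. This tensor is positive, since $U$ has a positive density. Any centered $x\in V$ is a sum of centered $f_k\in V_k$, and \eqref{eq:riesz} gives
\[
\norm x^2=\sum_k\scal{f_k}{Q_kx}\le\eta^{-1/2}\norm x\,\scal x{Hx}^{1/2}.
\]
As $H\one=m\one$, we conclude that $\gap(\gamma^*)\ge\eta$.

The vector $\hat h$ has zero sum on each tree. Hence $\hat h\cdot Z/\sqrt N=\sum_kg_k$, with $g_k$ linear in $U_k$. We view $Q_k$ as the conditional expectation given the $k$-th label on the whole Gaussian space, and we let $h\in V$ be the normalization of $\sum_kQ_kg_k$. Refine the partitions so that they generate the Borel sets. By martingale convergence, $Q_k$ tends strongly in $L^2$ to $\IE[\,\cdot\mid U_k]$. So $\scal h{R_{k_1}\cdots R_{k_j}h}$ tends to the left-hand side of \eqref{eq:cut}. There are finitely many words of length at most $N/4$, and Lemma~\ref{lem:words} gives the result for fine enough partitions.
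\end{proof}

\subsection{Discussion}
With $\omega=1$, Proposition~\ref{prop:linear} gives the rate $1-2\eta/(m-1)+O(\eta^{3/2})$ for unrelaxed projections in non-backtracking order. By Corollary~\ref{cor:minimax}, admissible overrelaxation multiplies the best worst-case speed by at most $2(m-1)/(m-2)$ as $\eta\to0$. This bound equals $4$ for three marginals, whereas the gain is unbounded for two.

Lemma~\ref{lem:G} and Proposition~\ref{prop:linear} only use the fact that the $Q_k$ are orthogonal projections, and the lower bounds were first proved for the linearized iteration. The constant $4/(m-2)$ is thus also the optimal one for relaxed projections onto $m$ linear subspaces with parameters in $[0,2]$. This includes block Kaczmarz methods and block SOR on consistent positive semidefinite systems.

\section{Conclusion and perspectives}
For $m\ge3$ marginals, the best worst-case local speed of admissible overrelaxation is $4\eta/(m-2)$ per projection, to first order in the gap. A non-backtracking random order attains it and can be made globally convergent by an inexpensive test. No rule for tuning admissible parameters or for selecting the marginals restores the square root.

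These are worst-case statements, and particular problems may allow larger gains. They do not cover methods that combine several iterates, such as the nonlinear acceleration also studied in \cite{thibault}, or steps outside $[0,2]$ that increase $F$. We have not proved the exponential bound of Theorem~\ref{thm:lower} for finite costs, where only Theorem~\ref{thm:finite} is available. The online estimation of $\eta$ and the numerical behavior of Algorithm~\ref{algo} also remain to be studied.

\end{document}
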